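\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{A Short Proof of Local Stability for Adaptive and\\
Neural Operator Control of Volterra Hyperbolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krstic recently designed an adaptive boundary controller for a transport PDE
whose nonlinearity is an unknown Volterra series with factorially bounded
kernels. His two main theorems give a priori $L^2$ stability and regulation for
solutions with small initial states and parameter errors. The first uses exact
gains. The second uses gains from a neural operator and assumes that the
estimates stay in a Lipschitz class. We prove both theorems with one linear,
time-invariant change of variables. The state decays exponentially while the
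error in the linear plant kernel is small, and that error stays small because
the update law is at least quadratic in the state. The proof needs no nonlinear
backstepping transformation, no time derivative of the gains, no passivity, and
no Barbalat lemma. It also makes the regulation exponential and removes a
restriction on the design parameters.
\end{abstract}

%==============================================================
\section{Introduction}\label{sec:intro}
%==============================================================

\IEEEPARstart{T}{he} Lyapunov--Malkin theorem for ODEs (see \cite{ZBM})
concerns a state with exponentially stable linearization, coupled to neutral
variables through higher-order terms that vanish with the state. The neutral
variables then travel only a short distance, and the equilibrium is stable. This
paper uses that mechanism to prove the two main theorems of \cite{K26} on
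adaptive control of a nonlinear hyperbolic PDE.

The plant is a boundary-actuated transport equation driven by a spatial Volterra
series. For a known series, an exactly linearizing feedback is constructed in
\cite{HV1}, truncated in \cite{HV2}, and approximated by a neural operator in
\cite{HV3}. For an unknown series, \cite{K26} estimates the first $N$ kernels
with a passive identifier of the kind treated in \cite{AA19}. It converts the
estimates into gains either by solving a cascade of integral equations or,
following \cite{BSK,LBSK}, by evaluating a neural operator.

The analysis in \cite{K26}, the only earlier proof we know of, applies to the
observer state a nonlinear transformation built from the moving estimates. That
transformation must be matched to the plant order by order, inverted, and
differentiated in time through the whole cascade. The resulting perturbations
are balanced against the dissipation of the identifier, and convergence comes
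from Barbalat's lemma. These steps can be avoided because the theorems are local
in the parameter error as well as in the state. We transform the \emph{plant}
state with the \emph{linear} backstepping kernel of the \emph{true} plant. This
kernel is unknown to the controller but available to the analysis, and it does
not move. Of the gains of order two and higher we need only boundedness.

We obtain the following. (i) Theorems~1 and~2 of \cite{K26} are derived from
three short lemmas, with one estimate serving both closed loops. Beyond
elementary analysis, the only outside result used is the universal approximation
theorem, which supplies the neural operator as it does in \cite{K26}.
(ii) Regulation is exponential, the design condition $c\le4c_0$ is dropped, and
only the first of the $N$ parameter errors needs to be small initially.
(iii) All sufficiently accurate surrogates share the basin that we obtain for
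the exact gains. As in \cite{K26}, the results are local and a priori, and the
neural-operator result assumes that the estimates remain in a Lipschitz class.

The ingredients have precedents. The linear transformation is due to Krstic and
Smyshlyaev \cite{KS08}, and \cite{HV1} observes that such a transformation
removes the linear term of a known Volterra plant. Local stability of a
nonlinear hyperbolic system is deduced from a linear backstepping transformation
in \cite{CVKB}. The equilibrium manifolds of adaptive ODE systems are studied in
\cite{K96}. We estimate kernels slice by slice, as in \cite{HV1}, and place the
gain error in the boundary condition of the target system, as in
\cite{LBSK,VK24,K26}. The existence of the surrogate follows the continuity and
compactness argument of \cite{BSK,K26}.

\emph{Notation.} Let $T_n(x):=\{\xi\in\mathbb R^n:0\le\xi_n\le\dots\le\xi_1\le x\}$.
Kernels of order $n$ are functions on
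$\Sigma_n:=\{(x,\xi):0\le x\le1,\ \xi\in T_n(x)\}$; in \cite{K26} this set too is
written $T_n(1)$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $L^2$
and $L^\infty$ in the spatial variables. For a tuple $g=(g_1,\dots,g_N)$ we put
$\|g\|^2:=\sum_n\|g_n\|^2$ and $\|g\|_\infty:=\max_n\|g_n\|_\infty$. For a kernel
$g$ of order $n$ and $v\in L^2(0,1)$, let
\[
P_n[g,v](x):=\int_{T_n(x)}g(x,\xi)\prod_{i=1}^nv(\xi_i)\,d\xi .
\]
The symmetry of the product and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:P}
|P_n[g,v](x)|\le\|g(x,\cdot)\|_\infty\frac{\|v\|^n}{n!},\qquad
|P_n[g,v](x)|\le\|g(x,\cdot)\|\,\|v\|^n .
\end{equation}

Sections~\ref{sec:plant} and~\ref{sec:design} recall the plant and the
controller, and Section~\ref{sec:main} contains the theorems. The first is proved
in Sections~\ref{sec:kernel}--\ref{sec:decay} and the second in
Section~\ref{sec:neural}.

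%==============================================================
\section{Plant and Growth Assumption}\label{sec:plant}
%==============================================================

For $0\le x<1$ and $t\ge0$, consider
\begin{equation}\label{eq:plant}
u_t=u_x+F[u],\qquad u(1,t)=U(t),\qquad F[u]:=\sum_{n\ge1}P_n[f_n,u],
\end{equation}
with input $U$ and unknown kernels $f_n$.

\begin{assumption}[Kernel growth]\label{ass}
For some known $D_f,\rho_f>0$ and all $n\ge1$,
$\|f_n\|_\infty\le\bar f_n:=n!\,D_f/\rho_f^{\,n-1}$.
\end{assumption}

By \eqref{eq:P} and a geometric series, the nonlinear part
$R:=F[u]-P_1[f_1,u]$ satisfies
\begin{equation}\label{eq:R}
\|R\|_\infty\le\frac{2D_f}{\rho_f}\|u\|^2\qquad\text{when }\|u\|\le\rho_f/2 .
\end{equation}

%==============================================================
\section{The Adaptive Controller}\label{sec:design}
%==============================================================

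The design in this section is that of \cite{K26}. Its parameters are an integer
$N\ge1$ and positive numbers $c,c_0,\gamma_1,\dots,\gamma_N,L_f$. Let $\bar F$ be
the set of tuples $g=(g_1,\dots,g_N)$ with $\|g_n\|_\infty\le\bar f_n$, and let
$\bar F^{\rm Lip}\subset\bar F$ consist of those whose components are
$L_f$-Lipschitz.

\subsection{Observer and update laws}

With $e:=u-\hat u$ and $\Phi_N(u):=\sum_{n=1}^N\gamma_n\|u\|^{2n}/n!$, the
observer state $\hat u$ and the estimates $\hat f=(\hat f_1,\dots,\hat f_N)$ obey
\begin{gather}
\hat u_t=\hat u_x+\sum_{n=1}^NP_n[\hat f_n,u]+c_0\Phi_N(u)\,e,\qquad
\hat u(1,t)=U(t),\label{eq:obs}\\
\partial_t\hat f_n=\Proj(\tau_n,\hat f_n),\qquad
\tau_n(x,\xi,t):=\gamma_n\exp(cx)\,e(x,t)\prod_{i=1}^nu(\xi_i,t),\label{eq:upd}
\end{gather}
with $\hat f(0)\in\bar F$. Here $\Proj$ is the usual pointwise projection, which
stops the update where it would carry $\hat f_n$ out of $[-\bar f_n,\bar f_n]$.
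We need only its two standard properties
\begin{equation}\label{eq:proj}
\hat f(t)\in\bar F,\qquad|\partial_t\hat f_n|\le|\tau_n| .
\end{equation}
The parameter errors are $\tilde f_n:=f_n-\hat f_n$, $n=1,\dots,N$.

\subsection{Kernel cascade}

For a kernel $h$ of order $n$, and componentwise for tuples, define
\[
(Jh)(x,\xi):=\int_0^{\xi_n}h(x-s,\xi_1-s,\dots,\xi_n-s)\,ds .
\]
For tuples $\kappa$ and $g$, let $B[\kappa,g]$ have the components
\begin{equation}\label{eq:B}
B[\kappa,g]_n(x,\xi):=\sum_{m=1}^n\sum_{j=1}^{n-m+1}\sum_{A}
\int_{\xi_j}^{\xi_{j-1}}
\kappa_{n-m+1}(x,\xi_1,\dots,\xi_{j-1},s,\xi_{A'})\,g_m(s,\xi_A)\,ds .
\end{equation}
Here $\xi_0:=x$, the set $A$ runs over the $m$-element subsets of
$\{j,\dots,n\}$, $A':=\{j,\dots,n\}\setminus A$, and $\xi_A,\xi_{A'}$ keep their
original order. This is the sum $\sum_mB^m_n[\kappa_{n-m+1},g_m]$ of the
operators that \cite{K26} takes from \cite[(20)--(21)]{HV1}, with the
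permutation sums written out. It has $\sum_m\binom{n+1}{m+1}\le2^{N+1}$ terms.
The first component is
\begin{equation}\label{eq:B1}
B[\kappa,g]_1(x,\xi)=\int_\xi^x\kappa_1(x,s)\,g_1(s,\xi)\,ds .
\end{equation}
In this notation the cascade \cite[(14)]{K26} for a tuple $g\in\bar F$ reads
\begin{equation}\label{eq:cascade}
\kappa=J\bigl(B[\kappa,g]-g\bigr).
\end{equation}
Its solution, constructed in Lemma~\ref{lem:kernel}, is denoted by
$\mathcal Q_N(g)$.

\subsection{Control laws}

The exact controller and the controller based on a surrogate
$\widehat{\mathcal Q}_N$ are, respectively,
\begin{align}
U(t)&=\check U(t):=\sum_{n=1}^NP_n[\check k_n(t),\hat u(t)](1),
&\check k(t)&:=\mathcal Q_N(\hat f(t)),\label{eq:U}\\
U(t)&=\sum_{n=1}^NP_n[\hat k_n(t),\hat u(t)](1),
&\hat k(t)&:=\widehat{\mathcal Q}_N(\hat f(t)).\label{eq:Uhat}
\end{align}

%==============================================================
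\section{Main Results}\label{sec:main}
%==============================================================

Stability is measured by
$\Pi(t):=\bigl(\|u(t)\|^2+\|\hat u(t)\|^2+\|\tilde f(t)\|^2\bigr)^{1/2}$.

\begin{theorem}[A priori local stability and exponential regulation]\label{thm:exact}
Under Assumption~\ref{ass}, there are constants $M,\mu_0$, depending only on
$D_f,\rho_f,N$, and a radius $\bar\Pi>0$, depending also on $c,c_0,\gamma_n$,
with the following property. Let $(u,\hat u,\hat f)$ be an admissible solution of
\eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:upd}, \eqref{eq:U} on $[0,T)$ with
$\hat f(0)\in\bar F$ and
\begin{equation}\label{eq:IC}
\|u(0)\|^2+\|\hat u(0)\|^2+\|\tilde f_1(0)\|^2\le\bar\Pi^2 ,
\end{equation}
which holds in particular if $\Pi(0)\le\bar\Pi$. Then, for $t\in[0,T)$:
\begin{enumerate}
\item[(a)] \emph{Stability:} $\Pi(t)\le\mu_0\Pi(0)$.
\item[(b)] \emph{Regulation:}
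$\|u(t)\|+\|\hat u(t)\|\le\mu_0\exp(-t/16)\bigl(\|u(0)\|+\|\hat u(0)\|\bigr)$.
If $T=\infty$, then $\|u(t)\|$, $\|\hat u(t)\|$ and $|U(t)|$ tend to zero
exponentially.
\item[(c)] \emph{Bounds on estimates and gains:}
$\|\hat f_n(t)\|_\infty\le\bar f_n$ and
$\|\check k_n(x,\cdot,t)\|_{L^1(T_n(x))}\le Mx^n$ for $n\le N$ and $x\in[0,1]$.
\item[(d)] \emph{Bound on the input:}
$|U(t)|\le M\sum_{n=1}^N\|\hat u(t)\|^n\le M\sum_{n=1}^N\Pi(t)^n$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~1]{K26}, with $D_K^\infty=M$ and $C_K^\infty=1$.

A solution is \emph{admissible} if $u,\hat u\in C([0,T);L^2(0,1))$ and the
equations hold in integrated form. For \eqref{eq:upd} this means integration in
$t$ at almost every $(x,\xi)$. For an equation $v_t=v_x+g$, $v(1,t)=b(t)$, it
means
\begin{equation}\label{eq:mild}
v(x,t)=v_{\rm in}(x+t)+\int_{\max\{0,\,x+t-1\}}^tg(x+t-s,s)\,ds ,
\end{equation}
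where $v_{\rm in}(\theta)$ equals $v(\theta,0)$ for $\theta<1$ and $b(\theta-1)$
for $\theta\ge1$. Thus $v$ is absolutely continuous, with $t$-derivative $g$,
along almost every characteristic $x+t=\text{const}$. Classical solutions are
included, and no smoothness of the states or of the plant kernels is assumed.

\begin{theorem}[Neural-operator gains]\label{thm:neural}
Under Assumption~\ref{ass}, there is $\varepsilon_*>0$, depending only on
$D_f,\rho_f,N$, with the following property. For each
$\varepsilon\in(0,\varepsilon_*]$ there is a neural operator
$\widehat{\mathcal Q}_N$ such that
\begin{equation}\label{eq:approx}
|\widehat{\mathcal Q}_N(g)_n-\mathcal Q_N(g)_n|\le\varepsilon
\quad\text{on }\Sigma_n,\qquad g\in\bar F^{\rm Lip},\ n\le N .
\end{equation}
For any such surrogate, let $(u,\hat u,\hat f)$ be an admissible solution of
\eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:upd}, \eqref{eq:Uhat} on $[0,T)$ that
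satisfies \eqref{eq:IC} and has $\hat f(t)\in\bar F^{\rm Lip}$ for all $t$. Then
(a) and (b) of Theorem~\ref{thm:exact} hold, with the same $\mu_0$ and $\bar\Pi$.
Moreover, $|\hat k_n|\le M+\varepsilon$ on $\Sigma_n$ and
$|U|\le N(M+\varepsilon)$ at all times.
\end{theorem}

This contains \cite[Theorem~2]{K26}, with $\bar\Pi'=\bar\Pi$.

%==============================================================
\section{Kernel Cascade: Existence and Bounds}\label{sec:kernel}
%==============================================================

The operator $B$ leaves the first argument of $\kappa$ unchanged, and $J$ only
decreases it. The entire cascade is therefore one linear Volterra equation
in $x$.

\begin{lemma}[Bounds on $\mathcal Q_N$]\label{lem:kernel}
For $g\in\bar F$, equation \eqref{eq:cascade} has a unique $L^2$ solution
$\kappa=\mathcal Q_N(g)$, which is continuous if $g$ is. There are $M\ge1$ and
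$L$, depending only on $D_f,\rho_f,N$, such that for all $g,g'\in\bar F$,
$n\le N$ and $x\in[0,1]$, with $\kappa':=\mathcal Q_N(g')$,
\begin{align}
\|\kappa_n(x,\cdot)\|_\infty&\le M,\label{eq:kM}\\
\|\kappa-\kappa'\|_\infty&\le L\|g-g'\|_\infty,\label{eq:kLinf}\\
\|\kappa_1(1,\cdot)-\kappa_1'(1,\cdot)\|&\le L\|g_1-g_1'\| .\label{eq:kL2}
\end{align}
\end{lemma}

\begin{proof}
Extend kernels by zero outside their simplices. For $p\in\{2,\infty\}$, put
$|h|_p(x):=\max_n\|h_n(x,\cdot)\|_{L^p}$. Translations preserve $L^p$ norms, so
Minkowski's inequality gives
\begin{equation}\label{eq:J}
|Jh|_p(x)\le\int_0^x|h|_p(y)\,dy .
\end{equation}
In particular, \eqref{eq:cascade} determines the slice $\kappa(x,\cdot)$ for
every $x$, including $x=1$. Each term of \eqref{eq:B} is bounded in absolute
value by $\|g\|_\infty\int_0^1|\kappa_{n-m+1}(x,\dots,s,\dots)|\,ds$. By Jensen's
inequality, the $L^p$ norm of this integral over $\xi\in[0,1]^n$ is at most
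$|\kappa|_p(x)$. Hence
\begin{equation}\label{eq:Bbound}
|B[\kappa,g]|_p(x)\le2^{N+1}\|g\|_\infty\,|\kappa|_p(x).
\end{equation}

Set $G:=\max_{n\le N}\bar f_n$, $\beta:=2^{N+1}G$ and $S\kappa:=JB[\kappa,g]$.
Then $|S\kappa|_p(x)\le\beta\int_0^x|\kappa|_p(y)\,dy$. For $p=2$, Gronwall's
inequality gives uniqueness. For $p=\infty$, iteration gives
$|S^j\kappa|_\infty(x)\le\|\kappa\|_\infty(\beta x)^j/j!$. So $I-S$ has an
inverse on $L^\infty$ of norm at most $\exp\beta$, and
$\kappa=-\sum_{j\ge0}S^jJg$ solves \eqref{eq:cascade} and satisfies \eqref{eq:kM}
with $M:=\max\{1,G\exp\beta\}$. If $g$ is continuous, so is each term of this
uniformly convergent series.

The differences $d:=\kappa-\kappa'$ and $\delta:=g-g'$ satisfy
\begin{equation}\label{eq:diff}
d=JB[d,g]+J\bigl(B[\kappa',\delta]-\delta\bigr).
\end{equation}
Inverting $I-S$ gives \eqref{eq:kLinf} with $L:=(2^{N+1}M+1)\exp\beta$. By
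\eqref{eq:B1} and Cauchy--Schwarz,
$\|B[d,g]_1(x,\cdot)\|\le D_f\|d_1(x,\cdot)\|$ and
$\|B[\kappa',\delta]_1(x,\cdot)\|\le M\|\delta_1\|$. The first component of
\eqref{eq:diff} therefore yields
\[
\|d_1(x,\cdot)\|\le D_f\int_0^x\|d_1(y,\cdot)\|\,dy+(M+1)\|\delta_1\| ,
\]
and Gronwall's inequality gives \eqref{eq:kL2}, because $D_f\le\beta$.
\end{proof}

%==============================================================
\section{Target System Under a Fixed Linear Transformation}\label{sec:target}
%==============================================================

Let $k:=\mathcal Q_N(f_1,\dots,f_N)_1$ be the first gain kernel of the true
plant. It does not depend on time. Define
\[
Kv:=P_1[k,v],\qquad w:=u-Ku .
\]
By \eqref{eq:kM}, $|(Kv)(x)|\le M\int_0^x|v|\le M\|v\|$ for every $x$.

\begin{lemma}[Target system]\label{lem:target}
The transformation satisfies
\begin{equation}\label{eq:equiv}
\|w\|\le(1+M)\|u\|,\qquad\|u\|\le(1+M\exp M)\|w\| .
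\end{equation}
If $u$ solves \eqref{eq:plant} with $\|u\|\le\rho_f/2$ on $[0,t_1]$, then on that
interval
\begin{equation}\label{eq:w}
w_t=w_x+(I-K)R,\qquad w(1,t)=U(t)-(Ku)(1,t).
\end{equation}
\end{lemma}

\begin{proof}
The first bound is immediate. From $|u(x)|\le|w(x)|+M\int_0^x|u|$, Gronwall's
inequality gives $\int_0^1|u|\le\|w\|\exp M$, and the second bound follows.

Put $h(x,\xi):=\int_\xi^xk(x,s)f_1(s,\xi)\,ds-f_1(x,\xi)$. This kernel is
bounded, and $P_1[h,u]=-(I-K)P_1[f_1,u]$ by Fubini's theorem. The first equation
of \eqref{eq:cascade} says that $k=Jh$, that is,
\begin{equation}\label{eq:kchar}
k(x,x-a)=\int_a^xh(y,y-a)\,dy,\qquad0\le a\le x .
\end{equation}
Write $(Ku)(x,t)=\int_0^1k(x,x-a)\,u(x-a,t)\,da$, with zero integrand for $a>x$,
and let $(x,t)$ move along a characteristic. Then $(x-a,t)$ also moves along a
characteristic. By \eqref{eq:kchar}, the factor $k(x,x-a)$ is Lipschitz in $x$
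and vanishes at $x=a$. So, for almost every $a$, the integrand is absolutely
continuous in $t$, with derivative
\[
k(x,x-a)\,F[u](x-a,t)-h(x,x-a)\,u(x-a,t)
\]
for $x>a$ and zero for $x<a$. This expression is integrable in $(a,t)$. By
Fubini's theorem, $Ku$ is absolutely continuous along the characteristic, with
derivative $KF[u]-P_1[h,u]$. The derivative of $w$ is therefore
$(I-K)F[u]+P_1[h,u]=(I-K)R$. Its boundary value follows from $w=u-Ku$.
\end{proof}

%==============================================================
\section{Exponential Decay and Proof of Theorem~\ref{thm:exact}}\label{sec:decay}
%==============================================================

We use the energy $E(v):=\int_0^1(1+x)v^2\,dx$. Suppose that $v_t=v_x+g$ and
$v(1,t)=b(t)$ in the sense of \eqref{eq:mild}, with $g$ and $b$ square
integrable. Along a characteristic, $(1+x)v^2$ has derivative $-v^2+2(1+x)vg$.
Integration over the characteristics crossing $[0,1]\times[0,t]$ shows that
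$E(v)$ is absolutely continuous and that, almost everywhere,
\begin{equation}\label{eq:energy}
\frac{d}{dt}E(v)=2b^2-v(0,t)^2-\|v\|^2+2\int_0^1(1+x)vg\,dx
\le2b^2-\|v\|^2+4\|v\|\,\|g\| .
\end{equation}
The next lemma covers both controllers. It is stated in terms of
\[
z:=\|u\|+\|\hat u\|,\qquad q:=z+\|\tilde f_1\|
\]
and the constants
\[
\alpha:=3+2M\exp M,\qquad\mu:=5M\alpha,\qquad\varepsilon_*:=1/(12N\alpha).
\]

\begin{lemma}[State decay and parameter drift]\label{lem:decay}
Under Assumption~\ref{ass}, there is $r\in(0,1]$, depending only on
$D_f,\rho_f,N,c,c_0,\gamma_n$, with the following property. Let an admissible
solution of \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:upd} on $[0,T)$ have
$\hat f(0)\in\bar F$, $q(0)<r/\mu$, and an input satisfying
\begin{equation}\label{eq:input}
|U(t)-\check U(t)|\le\varepsilon_*\sum_{n=1}^N\|\hat u(t)\|^n .
\end{equation}
Then, for all $t\in[0,T)$, we have $q(t)<r$ and
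\begin{equation}\label{eq:key}
z(t)\le\mu z(0)\exp(-t/16),\qquad
z(t)+\|\hat f(t)-\hat f(0)\|\le\mu z(0).
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1 and 2 we work on an interval $[0,t_1]$ on which
$q\le r\le\min\{1,\rho_f/2\}$. The letter $C$ denotes constants that depend only
on $D_f,\rho_f,N,c,c_0,\gamma_n$, and not on $r$ or $t_1$.

\medskip\noindent\textbf{Step 1: Size of the perturbations.}
The difference of \eqref{eq:plant} and \eqref{eq:obs} is
\begin{equation}\label{eq:e}
e_t=e_x+R_e,\qquad e(1,t)=0,\qquad
R_e:=P_1[\tilde f_1,u]+R-\sum_{n=2}^NP_n[\hat f_n,u]-c_0\Phi_N(u)\,e .
\end{equation}
The first term of $R_e$ has norm at most $\|\tilde f_1\|z$ by \eqref{eq:P}. The
others have norm at most $Cz^2$ by \eqref{eq:P}, \eqref{eq:R} and
\eqref{eq:proj}.

The boundary value in \eqref{eq:w} is $w(1,t)=\Gamma-(Ke)(1,t)$, where
\[
\Gamma:=U-(K\hat u)(1)
=(U-\check U)+P_1[\check k_1-k,\hat u](1)+\sum_{n=2}^NP_n[\check k_n,\hat u](1).
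\]
By \eqref{eq:input}, \eqref{eq:kL2} and \eqref{eq:kM}, together with
\eqref{eq:P}, these three terms are bounded by $N\varepsilon_*z$,
$L\|\tilde f_1\|z$ and $Mz^2$, respectively.

Finally, \eqref{eq:upd} and \eqref{eq:proj} give
$\|\partial_t\hat f_n\|\le\gamma_n\exp(c)\|e\|\|u\|^n$. In summary,
\begin{equation}\label{eq:small}
\|(I-K)R\|+\|R_e\|+\|\partial_t\hat f\|\le Crz,\qquad
|\Gamma|\le(N\varepsilon_*+Cr)z .
\end{equation}

\medskip\noindent\textbf{Step 2: Lyapunov inequality.}
Let $V:=E(w)+8M^2E(e)$. Then
$\|w\|^2+\|e\|^2\le V\le2\|w\|^2+16M^2\|e\|^2$. With \eqref{eq:equiv} and
$\|e\|\le z\le2\|u\|+\|e\|$, this gives
\begin{equation}\label{eq:V}
z\le\alpha\sqrt V\le\mu z .
\end{equation}
Apply \eqref{eq:energy} to \eqref{eq:w} and \eqref{eq:e}. Since
$2w(1,t)^2\le4\Gamma^2+4M^2\|e\|^2$, we obtain from \eqref{eq:small}
\begin{align*}
\dot V&\le-\|w\|^2-4M^2\|e\|^2+4\Gamma^2
+4\|w\|\,\|(I-K)R\|+32M^2\|e\|\,\|R_e\|\\
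&\le-\tfrac14V+(8N^2\varepsilon_*^2+Cr)z^2
\le-\bigl(\tfrac14-\tfrac1{18}-C\alpha^2r\bigr)V .
\end{align*}
We can therefore fix $r$ so small that, on $[0,t_1]$,
\begin{equation}\label{eq:two}
\dot V\le-V/8,\qquad\|\partial_t\hat f\|\le z/16 .
\end{equation}

\medskip\noindent\textbf{Step 3: The solution stays in the region $q<r$.}
On $[0,t_1]$, the first inequality of \eqref{eq:two} and \eqref{eq:V} give
$z(t)\le\mu z(0)\exp(-t/16)$. Integrating the second then gives
$\|\hat f(t)-\hat f(0)\|\le\mu z(0)\bigl(1-\exp(-t/16)\bigr)$. So \eqref{eq:key}
holds on $[0,t_1]$, and
\[
q(t_1)\le\mu z(0)+\|\tilde f_1(0)\|\le\mu q(0)<r .
\]
The function $q$ is continuous and starts below $r$. If it reached $r$, taking
$t_1$ to be the first such time would contradict the last inequality. Hence
$q<r$ on $[0,T)$, and $t_1<T$ may be chosen freely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
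Take $\mu_0:=2\mu$ and $\bar\Pi:=r/(2\mu)$. Condition \eqref{eq:IC} gives
$q(0)\le\sqrt3\,\bar\Pi<r/\mu$, and $U=\check U$, so Lemma~\ref{lem:decay}
applies. By the second bound in \eqref{eq:key},
\[
\Pi(t)\le z(t)+\|\tilde f(t)\|\le\mu z(0)+\|\tilde f(0)\|
\le\sqrt3\,\mu\,\Pi(0),
\]
which proves (a). Part (c) follows from \eqref{eq:proj} and \eqref{eq:kM},
because $T_n(x)$ has volume $x^n/n!$. Part (d) follows from \eqref{eq:P} and
\eqref{eq:kM}. Part (b) follows from the first bound in \eqref{eq:key} and
from~(d).
\end{proof}

%==============================================================
\section{Neural-Operator Gains and Proof of Theorem~\ref{thm:neural}}\label{sec:neural}
%==============================================================

We use the universal approximation theorem of Chen and Chen
\cite[Theorem~5]{CC}, restated in \cite[Theorem~1]{Lu}, with the activation
$\sigma=\tanh$. \emph{Let $X,Y$ be compact subsets of Euclidean spaces, let
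$\mathcal K\subset C(X)$ be compact, and let $\mathcal G:\mathcal K\to C(Y)$ be
continuous. For every $\varepsilon>0$ there is a network
\[
\widehat{\mathcal G}(g)(y)=\sum_{i,l}c_{il}\,
\sigma\Bigl(\sum_ja_{ilj}\,g(x_j)+\theta_{il}\Bigr)\,
\sigma(\omega_l\cdot y+\zeta_l),
\]
with finite sums and points $x_j\in X$, such that
$|\widehat{\mathcal G}(g)(y)-\mathcal G(g)(y)|<\varepsilon$ for all
$g\in\mathcal K$ and $y\in Y$.}

\begin{proof}[Proof of Theorem~\ref{thm:neural}]
Let $X=Y$ be a union of disjoint copies of $\Sigma_1,\dots,\Sigma_N$ in
$\mathbb R^{N+1}$, so that a tuple of continuous kernels is an element of $C(X)$.
The set $\bar F^{\rm Lip}$ is compact in $C(X)$ by the Arzel\`a--Ascoli theorem.
By Lemma~\ref{lem:kernel}, $\mathcal Q_N$ maps it continuously into $C(X)$. The
approximation theorem now provides a neural operator satisfying
\eqref{eq:approx}.

Since $\hat f(t)\in\bar F^{\rm Lip}$, the bound \eqref{eq:approx} at $x=1$ and
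\eqref{eq:P} show that the input \eqref{eq:Uhat} satisfies \eqref{eq:input}. So
Lemma~\ref{lem:decay} gives (a) and the state estimate in (b), as in the proof of
Theorem~\ref{thm:exact}. By \eqref{eq:kM} and \eqref{eq:approx},
$|\hat k_n|\le M+\varepsilon$. Since $z<r\le1$, it follows that
$|U|\le N(M+\varepsilon)z$. This proves both the bound on $U$ and its
exponential decay.
\end{proof}

%==============================================================
\section{Conclusions}
%==============================================================

Both theorems of \cite{K26} reduce to the two inequalities \eqref{eq:two}. The
first expresses the robustness of linear backstepping to small perturbations.
The second shows that the estimates cannot travel far before the state has
decayed. The higher-order gains, the truncated tail, and the observer damping
enter only as remainders.

The proof uses the size of the update law and never its direction, and it remains
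valid when all $\gamma_n$ are zero. These local statements therefore do not
measure the benefit of adaptation or of the higher-order gains. We have not
optimized $\bar\Pi$ or compared it with the radius that tracking the constants of
\cite{K26} would give. Regulation from a large initial error in $f_1$ lies
outside both sets of theorems, and it is there that we would expect the passivity
of the identifier to matter.

\end{document}
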